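# Fast and Compact Near Neighbor Search for All Absolute Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near neighbor search with a doubly logarithmic approximation factor is known for $\ell_\infty$ and for symmetric norms. Without permutation symmetry, the best factor we know of with sublinear query time is $\exp(\tilde O(\sqrt{\log d}))$. We show that invariance under sign changes is enough. For every absolute norm on $\mathbb R^d$, given by an evaluation oracle, and every fixed $\varepsilon>0$, we obtain approximation $O(\log\log d)$ with space $O(dn^{1+\varepsilon})$ and query time $\mathrm{poly}(d)\log n$. This matches the approximation factor of Indyk's structure for $\ell_\infty$.

The construction fits a Poisson model to the dataset at each node of a random tree. The saddle point form of the likelihood is linear in both the intensities and the counts. Its dual variables therefore favor the true neighbor of any query without increasing the total weight of the dataset.

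## 1 Introduction

We study approximate near neighbor search under *absolute* (or 1-unconditional) norms, those with

$$\|(x_1,\dots,x_d)\|=\|(|x_1|,\dots,|x_d|)\|\qquad\text{for all }x\in\mathbb R^d. \tag{1}$$

These are exactly the norms for which a distance cannot decrease when a coordinate difference grows in magnitude. Two families illustrate their range.

- *Symmetric and nested norms.* These include the $\ell_p$, Orlicz and top-$k$ norms, their weighted versions, and their compositions to any depth.
- *Structured norms.* Examples are the overlapping group penalties $\sum_G\|x_G\|_2$ of [8], and the norms $\max_{S\in\mathcal F}\sum_{i\in S}|x_i|$, where $\mathcal F$ may consist of the matchings or the forests of a graph.

Which norms admit efficient search is a central question of the area [3]. Andoni, Nguyen, Nikolov, Razenshteyn and Waingarten [6] obtained a doubly logarithmic factor for norms invariant under both sign changes and permutations, and left open how far this extends. Their method groups coordinates by magnitude, so it depends on permutation symmetry. For general absolute norms, the best guarantees we know are those for arbitrary norms.

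**Related work.** Indyk [14] achieved approximation $O(\log\log d)$ for $\ell_\infty$. His trade-off between space and approximation is optimal for deterministic decision trees [1]. Product constructions [15, 2] handle nested $\ell_p$ norms, losing a power of $\log\log n$ at each level. Average embeddings give good bounds for $\ell_p$ [16, 7]. For arbitrary norms, approximation $O(\log d)$ is known when only memory probes are counted [4], and $\exp(\tilde O(\sqrt{\log d}))$ when query time is counted [5].

*Table 1: Guarantees with space $\mathrm{poly}(d)\,n^{1+\varepsilon}$, for fixed $\varepsilon$.*

| Norms | Approximation | Query cost, up to $\mathrm{poly}(d)$ |
|---|---|---|
| $\ell_\infty$ [14] | $O(\log\log d)$ | $\log n$ |
| $\ell_p$, $p>2$ [7] | $O(\log p)$ | $n^\varepsilon$ |
| symmetric, $d=n^{o(1)}$ [6] | $(\log\log n)^{O(1)}$ | $n^{o(1)}$ |
| arbitrary [4] | $O(\log d)$ | $n^\varepsilon$ probes, no time bound |
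| arbitrary [5] | $\exp(\tilde O(\sqrt{\log d}))$ | $n^\varepsilon$ |
| **absolute (this paper)** | $O(\log\log d)$ | $\log n$ |

**Main contributions.** We extend the doubly logarithmic bound to every absolute norm (Theorem 5.1). The result also improves on [6] for symmetric norms, and it removes the dependence on depth for nested norms. Preprocessing takes time $n^{1+\varepsilon}\,\mathrm{poly}(d,\log n)$.

Our fitting step can be written in the saddle point form of He, Harchaoui, Wang and Song [13]. They use the Fenchel representation of the logarithm to turn a Poisson likelihood into a saddle point problem with bilinear coupling. Their purpose is fast optimization. Here the counts are known only to lie in a convex set, and the likelihood ratios used in the data structure coincide with the dual variables.

## 2 Near Neighbor Search and Saddle Point Reformulation

**Problem statement.** We must preprocess a set $P\subset\mathbb R^d$ of $n\ge2$ points. After scaling, the search radius is 1. A data structure has *approximation $C$* if, for each fixed $q$ within distance 1 of $P$, it returns a point of $P$ within distance $C$ of $q$ with probability at least $4/5$.

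**Assumptions.** The norm satisfies (1) and is given by an evaluation oracle. We count oracle calls and operations on real numbers, including logarithms and draws of exponential random variables. Logarithms are natural unless a base is shown.

**Points as sets of counts.** Let $J=\{1,\dots,d\}\times\{+,-\}$ be the set of signed coordinates, and let $\Delta$ be the probability simplex on $J$. For $x\in\mathbb R^d$ and $u\in[0,1]^J$, put

$$S(x)=\{(i,\operatorname{sign}x_i):x_i\ne0\},\qquad (x\odot u)_i=x_i^+u_{(i,+)}+x_i^-u_{(i,-)},$$

where $x_i^\pm=\max(\pm x_i,0)$. Given a radius $R>0$ and a slack $t\ge0$, define

$$\delta_x(c)=\max_{u\in[0,1]^J}\big\{R\langle c,u\rangle-\|x\odot u\|\big\},\qquad \mathcal C_t(x)=\{c\in\Delta:\delta_x(c)\le t\}.$$

The set $\mathcal C_t(x)$ is compact and convex. Informally, its members put mass only on coordinates that account for a corresponding part of the norm of $x$.

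**Lemma 2.1.**

(a) *If $\|x\|\ge R$, then $\mathcal C_0(x)\neq\emptyset$.*

(b) *If $\|x-x'\|\le1$, then $\mathcal C_t(x)\subseteq\mathcal C_{t+1}(x')$.*

(c) *Every $c\in\mathcal C_t(x)$ has mass at most $t/R$ outside $S(x)$.*

All proofs are in the supplementary material.

**Saddle point reformulation.** Regard $c\in\Delta$ as counts and a positive $\pi\in\Delta$ as Poisson intensities. The negative log-likelihood $\sum_j(\pi_j-c_j\log\pi_j)$, minus its value at $\pi=c$, is $\mathrm{KL}(c\|\pi)$. As in [13], we substitute $\log z=\min_{v>0}\{zv-\log v-1\}$ and rescale the dual variable by the count. This gives

$$\mathrm{KL}(c\|\pi)=\sup_{y>0}\Phi(c,\pi;y),\qquad \Phi(c,\pi;y)=\sum_j\big(\pi_j-y_j\pi_j+c_j\log y_j\big). \tag{2}$$

Fitting one intensity vector to points $x$ with weights $\mu_x$ summing to 1 becomes

$$\min_{\pi\ge0}\ \min_{c_x\in\mathcal C_t(x)}\ \sup_{y_x>0}\ \sum_x\mu_x\,\Phi(c_x,\pi;y_x). \tag{3}$$

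The saddle function is linear in $\pi$ and in each $c_x$. Its two optimality conditions are

$$\sum_x\mu_xy_{x,j}\le1\ \ \text{for all }j,\qquad\quad \langle c,\log y_x\rangle\ge\mathrm{KL}(c_x\|\pi)\ \ \text{for all }c\in\mathcal C_t(x). \tag{4}$$

Suppose that a query draws a coordinate $j$ from one of its own count vectors, and that we multiply each $\mu_x$ by $y_{x,j}$. By the first condition, the total weight does not grow. By the second condition and Lemma 2.1(b), the expected log-weight of a true neighbor does grow, although the query was unknown when $y$ was computed. The next two sections prove the approximate form of (4) that we use.

## 3 Notations and Preliminaries

**Parameters.** Let $D=2d$ and $L=\log(2D)$. Let $\Delta_0=\{\pi\in\Delta:\pi_j\ge1/(2D)\text{ for all }j\}$, so that $0\le\mathrm{KL}(c\|\pi)\le L$ for $c\in\Delta$ and $\pi\in\Delta_0$. Fix $\rho\in(0,L]$ and set

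$$k=1+\Big\lceil\frac{\log(L/\rho)}{\log(1+\rho)}\Big\rceil,\qquad R=40k,\qquad \xi=\frac{\min(\rho,1)}{100DL},$$

$$\gamma=2(\rho+\sqrt\rho)\big(19+3\log(1+1/\rho)\big).$$

Let $p$ be the distribution on *levels* $l\in\{1,\dots,k\}$ with $p_l\propto(1+\rho)^l$. Then $p_1\le(1+\rho)^{1-k}\le\rho/L$.

**Best-fitting counts.** For $\pi\in\Delta_0$ and $\|x\|\ge R$, let $c_t(x)$ minimize $\mathrm{KL}(c\|\pi)$ over $\mathcal C_t(x)$, and let $\phi_t(x)$ be the minimum value. The dependence on $\pi$ is implicit. Quotients and logarithms of vectors are taken coordinatewise. The next lemma is Csiszár's Pythagorean inequality [10], written in terms of (2).

**Lemma 3.1.** *For $t>0$, the vector $y=c_t(x)/\pi$ is positive, and $(c_t(x),y)$ is a saddle point of $\Phi(\cdot,\pi;\cdot)$ on $\mathcal C_t(x)\times\mathbb R^J_{++}$. In particular,*

$$\langle c,\log y\rangle\ge\phi_t(x)\qquad\text{for all }c\in\mathcal C_t(x).$$

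Exact minimizers are not needed. Call $\hat c$ an *accurate copy* of $c\in\Delta$ if $\hat c=(1-\xi)c+\xi e$ for some $e\in\Delta_0$.

**Lemma 3.2.** *For $t\ge1$, an accurate copy of $c_t(x)$ can be computed deterministically in $\mathrm{poly}(d,\log(2+1/\rho))$ operations.*

**Exponential clocks.** Let $(E_j)_{j\in J}$ be independent exponential variables of mean 1. For a positive $c\in\Delta$, the *$c$-order* lists $J$ by increasing $E_j/c_j$. We use a variant of the Poisson matching lemma of Li and Anantharam [17].

**Lemma 3.3.** *Let $a,c\in\Delta$ be positive. The first element of the $a$-order has law $a$, and its rank $r\ge1$ in the $c$-order satisfies*

$$\mathbb E\log r\le\mathrm{KL}(a\|c)+\sqrt{2\,\mathrm{KL}(a\|c)}.$$

## 4 Poisson Likelihood Fitting for One Search Step

**The setting at a node.** Let $Q$ be a nonempty finite set of vectors of norm greater than $R+1$, with positive weights satisfying

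$$\mu(Q):=\sum_{x\in Q}\mu_x\le1,\qquad \sum_{x\in Q:\ j\in S(x)}\mu_x\le\frac12\quad\text{for all }j\in J. \tag{5}$$

We fit a single $\pi$ to all levels at once, by alternating minimization in the manner of Blahut [9]. We stop when the first condition in (4) holds up to a factor 4.

> **Algorithm 1: Fitting the intensities**
>
> **Input:** $Q$ and $\mu$. Start from $\pi=\mathbf 1/D$.
>
> 1. For each $x\in Q$ and each level $l$, compute an accurate copy $\hat c_{x,l}$ of $c_{2l}(x)$.
> 2. Set $\bar c=\mu(Q)^{-1}\sum_{x,l}\mu_xp_l\,\hat c_{x,l}$.
> 3. If $\bar c_j>4\pi_j$ for some $j$, replace $\pi$ by $(\bar c+\mathbf 1/D)/2$ and return to step 1.
>
> **Output:** $\pi$, the counts $\hat c_{x,l}$, and the dual variables $y_{x,l}=\hat c_{x,l}/\pi$.

From the output, define the *multipliers*

$$b_{x,l,j}=\frac18+\frac{p_l}{32}\,y_{x,l,j}+\frac32\,\mathbf 1[j\in S(x)]. \tag{6}$$

**Analysis.** The first proposition says that reweighting never increases the total weight beyond 1.

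**Proposition 4.1.** *Algorithm 1 stops after at most $3DL+1$ rounds. Its output has $\pi\in\Delta_0$, and $\sum_{x\in Q}\mu_xb_{x,l,j}\le1$ for all $l$ and $j$.*

The second compares the progress of a true neighbor with the rank that it assigns to the query's coordinate. This rank will determine the space.

**Proposition 4.2.** *Let $x\in Q$ and $\|q-x\|\le1$. Draw $l\sim p$ and, independently, the clocks. Let $a$ be the accurate copy of $c_{2l-1}(q)$ given by Lemma 3.2. Let $j$ be the first element of the $a$-order, and let $r$ be its rank in the $\hat c_{x,l}$-order. Then $g:=\mathbb E\log b_{x,l,j}$ satisfies*

$$g\ge\frac13\qquad\text{and}\qquad\mathbb E\log r\le\gamma g.$$

**Remark 1.** The factor $\gamma$ does not depend on $d$, and this is due to the dual term in (6). The divergence between the counts of $q$ and $x$ is bounded by about $\rho$ times the average of $\phi_{2l}(x)$, and that average can be as large as $\log d$. The dual term makes the progress grow with the same average.

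**Remark 2.** The levels play the role of Indyk's successive thresholds on one coordinate [14]. Drawing a level from a truncated geometric law is a device from low-diameter decompositions [18].

## 5 A Randomized Search Tree for Large Datasets

Each node is centered at a coordinatewise median, as in [14, 16]. The median is weighted, and the weights are updated multiplicatively, as in noisy binary search [11]. A point is copied into a child only while the product of its ranks stays below a budget. Set

$$T=\lceil30\log n\rceil,\qquad M=n^{10\gamma}.$$

> **Algorithm 2: Building a node $v$**
>
> **Input:** a set $P_v$, positive weights $\mu_x$ summing to 1, and rank products $\beta_x$. At the root, $P_v=P$, $\mu_x=1/n$ and $\beta_x=1$.
>
> 1. Store a coordinatewise $\mu$-weighted median $m$, and a point $z\in P_v$ nearest to $m$.
> 2. Call $x$ *central* if $\|x-m\|\le R+1$. If all points are central, or $v$ has depth $T$, make $v$ a leaf.
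> 3. Otherwise run Algorithm 1 on the vectors $x-m$, for noncentral $x$, with weights $\mu_x$. Index its output by $x$.
> 4. Draw a fresh level $l\sim p$ and fresh clocks $E$. Store $\pi$, $l$ and $E$. Let $r_{x,j}$ be the rank of $j$ in the $\hat c_{x,l}$-order.
> 5. For each $j\in J$, collect the noncentral points with $\beta_xr_{x,j}\le M$. If there are any, build child $j$ on them, with rank products $\beta_xr_{x,j}$ and weights proportional to $\mu_xb_{x,l,j}$.

The choice of $m$ guarantees (5). The sets, weights and counts are discarded after construction.

> **Algorithm 3: Answering a query $q$**
>
> Start at the root and repeat:
>
> 1. If $\|q-z\|\le2R+3$, return $z$.
> 2. If the node is a leaf or $\|q-m\|<R$, report failure.
> 3. Compute an accurate copy $a$ of $c_{2l-1}(q-m)$, using the stored $\pi$ and $l$. Move to the child indexed by the first element of the $a$-order. Report failure if that child does not exist.

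**Theorem 5.1.** *Let $\|\cdot\|$ be an absolute norm on $\mathbb R^d$, let $0<\rho\le L$, and put $\eta=10\gamma\log_2(4+1/\gamma)+96\gamma$. Algorithms 2 and 3 have*

- *approximation $80k+3$;*
- *space $O(d\,n^{1+\eta}\log n)$;*
- *preprocessing time $n^{1+\eta}\,\mathrm{poly}(d,\log n,1+1/\rho)$;*
- *query time $\mathrm{poly}(d,\log(2+1/\rho))\cdot\log n$.*

*The space and time bounds hold in the worst case. In particular:*

(i) *For every $\varepsilon\in(0,1/2]$, space $O(dn^{1+\varepsilon}\log n)$ suffices for approximation*

$$O\!\Big(\frac{\log^4(2/\varepsilon)}{\varepsilon^2}\,\log\frac{\log 4d}{\varepsilon}\Big).$$

(ii) *For $2\le\rho\le\log4d$, space $dn^{O(\rho)}$ suffices for approximation $O(\log_\rho\log4d)$.*

**Remark 3.** Every returned point is checked, so independent trees reduce the failure probability geometrically. For fixed $\varepsilon$, halving $\varepsilon$ absorbs the factor $\log n$ in the space. Part (ii) has the same form as the trade-off for $\ell_\infty$ in [14], so a better order of approximation for all absolute norms would also improve that result.

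## 6 Applications: Structured Norms and Product Metrics

Throughout this section $\varepsilon$ is fixed.

### 6.1 Symmetric, nested and combinatorial norms

Theorem 5.1 applies to every symmetric norm. Compared with [6], the factor $(\log\log n)^{O(1)}$ becomes $O(\log\log d)$, and the query time becomes logarithmic in $n$.

An absolute norm of absolute norms is again absolute. Nested norms of any depth therefore have approximation $O(\log\log d)$, where $d$ is the total dimension. For the combinatorial norms of Section 1, one oracle call is one maximum-weight computation, so the possibly exponential size of $\mathcal F$ does not enter the bounds.

### 6.2 Products of finite metric spaces

Let $(X_i,\mathrm{dist}_i)$, $i=1,\dots,s$, be arbitrary metric spaces with at most $N$ points each. Combine their distances by any absolute norm on $\mathbb R^s$. The map $w\mapsto(\mathrm{dist}_i(w,w'))_{w'\in X_i}$ embeds $X_i$ isometrically in $\ell_\infty^N$. The product therefore embeds isometrically in an absolute norm of dimension $sN$. We obtain approximation $O(\log\log(sN))$ with query time $\mathrm{poly}(sN)\log n$.

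## 7 Conclusion

Every absolute norm admits near neighbor search with approximation $O(\log\log d)$, nearly linear space and query time logarithmic in $n$. The search is guided by the dual variables of a Poisson likelihood. We have not optimized the constants, and the polynomial in $d$ comes from a general convex optimization routine. The argument does not cover arbitrary norms, such as the spectral norm of matrices, because Lemma 2.1 uses coordinatewise monotonicity.

---

# Supplementary Material

**Outline.** Appendix A treats the count sets and their dual variables, and Appendix B the clocks. Appendix C analyzes one search step, and Appendix D the whole tree. Appendix E computes the counts from the norm oracle.

## A Count Sets and Their Dual Variables

**Proof of Lemma 2.1.** If $|w_i|\le|w'_i|$ for all $i$, then $w$ is a convex combination of sign changes of $w'$. Hence $\|w\|\le\|w'\|$. We call this property monotonicity.

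(a) Choose a linear functional $f$ of dual norm 1 with $\langle f,x\rangle=\|x\|$. By (1), $\sum_i|f_i||w_i|\le\|w\|$ for every $w$. In particular $\sum_i|f_ix_i|=\|x\|$. Let $c\in\Delta$ put mass $|f_ix_i|/\|x\|$ on $(i,\operatorname{sign}x_i)$. (This product of a vector with its norming functional also underlies the entropy map of [19].) For every $u\in[0,1]^J$,

$$\langle c,u\rangle=\frac1{\|x\|}\sum_i|f_i|\,(x\odot u)_i\le\frac{\|x\odot u\|}{R}.$$

Thus $c\in\mathcal C_0(x)$.

(b) The function $s\mapsto s^+u_{(i,+)}+s^-u_{(i,-)}$ is 1-Lipschitz. By monotonicity, $\|x\odot u-x'\odot u\|\le\|x-x'\|\le1$. Hence $\delta_{x'}\le\delta_x+1$.

(c) Let $u$ be the indicator of $J\setminus S(x)$. Then $x\odot u=0$, so $R\langle c,u\rangle\le t$. ∎

**Proof of Lemma 3.1.** Write $c^*=c_t(x)$. The function $\delta_x$ is convex and at most $R$ on $\Delta$. Mixing a point of $\mathcal C_0(x)$ with a little of $\mathbf 1/D$ therefore gives a positive point of $\mathcal C_t(x)$. If $c^*$ had a zero entry, the derivative of $\mathrm{KL}(\cdot\|\pi)$ at $c^*$ toward that point would be $-\infty$, contradicting optimality. So $y=c^*/\pi$ is positive.

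This $y$ maximizes $\Phi(c^*,\pi;\cdot)$. Since $\langle y,\pi\rangle=1$, we have $\Phi(c,\pi;y)=\langle c,\log y\rangle$ for every $c$. First-order optimality of $c^*$ gives $\langle c-c^*,\log y\rangle\ge0$ on $\mathcal C_t(x)$. Hence $c^*$ minimizes $\Phi(\cdot,\pi;y)$ there, with value $\langle c^*,\log y\rangle=\phi_t(x)$. ∎

## B Ranks under Shared Clocks

**Proof of Lemma 3.3.** The variables $E_j/a_j$ are independent exponentials with rates $a_j$. The minimizing index $j^*$ has law $a$. The minimum $\tau$ is exponential with mean 1 and is independent of $j^*$. Given $j^*=j$ and $\tau$, the variables $E_i-\tau a_i$, $i\ne j$, are exponential with mean 1.

Put $\lambda_j=a_j/c_j$ and $V=\sum_i(c_i-a_i)^+$. An index $i$ precedes $j$ in the $c$-order exactly when $E_i-\tau a_i<\tau(\lambda_jc_i-a_i)$. This has conditional probability at most

$$\tau(\lambda_jc_i-a_i)^+\le\tau\big[(\lambda_j-1)^+c_i+(c_i-a_i)^+\big].$$

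Summing over $i$ and averaging over $\tau$ gives $\mathbb E[r\mid j^*=j]\le\max(\lambda_j,1)+V$. By Jensen's inequality,

$$\mathbb E[\log r\mid j^*=j]\le(\log\lambda_j)^++V.$$

Next, $\log s\le s-1$ gives

$$\sum_ja_j(\log\lambda_j)^+=\mathrm{KL}(a\|c)+\sum_{j:\,a_j<c_j}a_j\log\frac{c_j}{a_j}\le\mathrm{KL}(a\|c)+V.$$

So $\mathbb E\log r\le\mathrm{KL}(a\|c)+2V$. Pinsker's inequality states that $2V\le\sqrt{2\,\mathrm{KL}(a\|c)}$. ∎

## C Analysis of One Search Step

We use that $\xi\le\xi L\le\min(\rho,1)/200$.

**Proof of Proposition 4.1.** Every iterate $\pi$ lies in $\Delta_0$. Put $w_{x,l}=\mu_xp_l/\mu(Q)$ and

$$G(\pi)=\sum_{x,l}w_{x,l}\min_{c\in\mathcal C_{2l}(x)}\mathrm{KL}(c\|\pi)+\mathrm{KL}(\mathbf 1/D\,\|\,\pi).$$

Then $G\ge0$, and initially $G\le L$.

Consider a round that replaces $\pi$ by $\pi^+=(\bar c+\mathbf 1/D)/2$. Let $\bar c^*=\sum_{x,l}w_{x,l}c_{2l}(x)$ be the average of the exact minimizers for $\pi$. Using these minimizers as candidates for $\pi^+$ gives

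$$G(\pi)-G(\pi^+)\ge\big\langle\bar c^*+\mathbf 1/D,\ \log(\pi^+/\pi)\big\rangle\ge2\,\mathrm{KL}(\pi^+\|\pi)-2\xi L.$$

The last step uses $\|\bar c-\bar c^*\|_1\le2\xi$ and $|\log(\pi_j^+/\pi_j)|\le L$.

The divergence $\mathrm{KL}(\pi^+\|\pi)$ is the sum of the nonnegative terms $\pi^+_j\log(\pi^+_j/\pi_j)-\pi_j^++\pi_j$. Some $j$ has $\pi_j^+>2\pi_j$, and its term is at least $(2\log2-1)/(2D)$. Therefore $G$ decreases by at least $(0.38-0.02)/D>1/(3D)$. This bounds the number of rounds.

At termination $\bar c\le4\pi$, so $p_l\sum_x\mu_xy_{x,l,j}\le4$ for all $l$ and $j$. Together with (5), this gives

$$\sum_x\mu_xb_{x,l,j}\le\frac18+\frac4{32}+\frac34=1.\qquad∎$$

**Proof of Proposition 4.2.** Write $\phi_t=\phi_t(x)$ and $\bar\phi=\sum_lp_l\phi_{2l}$. Since $\|q\|>R$, the counts of $q$ are defined. For a fixed level $l$, put

$$a^*=c_{2l-1}(q),\qquad c^*=c_{2l}(x),\qquad y^*=c^*/\pi,\qquad b=(b_{x,l,j})_{j\in J}.$$

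Lemma 2.1(b) gives $\mathcal C_{2l-2}(x)\subseteq\mathcal C_{2l-1}(q)\subseteq\mathcal C_{2l}(x)$. The first inclusion, and the second together with Lemma 3.1, give

$$\mathrm{KL}(a^*\|\pi)\le\phi_{2l-2},\qquad\langle a^*,\log y^*\rangle\ge\phi_{2l}. \tag{7}$$

Given $l$, the index $j$ has law $a$, so the conditional mean of $\log b_j$ is $\langle a,\log b\rangle$.

*Progress from the signs.* By Lemma 2.1(c), the mass of $a$ outside $S(x)$ is at most $2k/R+\xi\le0.055$. We have $b_j\ge13/8$ on $S(x)$ and $b_j\ge1/8$ everywhere. Hence

$$\langle a,\log b\rangle\ge0.945\log\tfrac{13}8-0.055\log8>\tfrac13 .$$

This holds for each $l$, so $g\ge1/3$.

*Progress from the dual variables.* We have $\log(8b)\ge0$ and $a\ge(1-\xi)a^*$. Also $8b\ge\frac{p_l}4(1-\xi)y^*\ge\frac{p_l}5y^*$. By (7),

$$\langle a,\log(8b)\rangle\ge(1-\xi)\big(\phi_{2l}-\log(5/p_l)\big)\ge\phi_{2l}-\xi L-\log(5/p_l).$$

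Since $\log40+\xi L<4$, it follows that $\langle a,\log b\rangle\ge\phi_{2l}-4-\log(1/p_l)$.

The variable $k-l$ is a truncated geometric variable with mean at most $1/\rho$. Geometric laws maximize entropy on the nonnegative integers for a given mean, so $p$ has entropy at most $1+\log(1+1/\rho)$. Averaging over $l$ gives $g\ge\bar\phi-5-\log(1+1/\rho)$. Using $1\le3g$, we obtain

$$1+\bar\phi\le g+6+\log(1+1/\rho)\le\big(19+3\log(1+1/\rho)\big)\,g. \tag{8}$$

*The rank.* By (7),

$$\mathrm{KL}(a^*\|c^*)=\mathrm{KL}(a^*\|\pi)-\langle a^*,\log y^*\rangle\le\phi_{2l-2}-\phi_{2l}.$$

The vectors $a$ and $\hat c_{x,l}$ are accurate copies of $a^*$ and $c^*$. Joint convexity of KL therefore gives

$$\mathrm{KL}(a\|\hat c_{x,l})\le\phi_{2l-2}-\phi_{2l}+\xi L.$$

The same $\pi$ serves all levels, so we may sum by parts. Since $p_{l+1}-p_l=\rho p_l$ and $p_1\phi_0\le\rho$,

$$\sum_{l=1}^kp_l(\phi_{2l-2}-\phi_{2l})=p_1\phi_0+\rho\sum_{l=1}^{k-1}p_l\phi_{2l}-p_k\phi_{2k}\le\rho(1+\bar\phi).$$

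The mean of $\mathrm{KL}(a\|\hat c_{x,l})$ over $l$ is thus at most $2\rho(1+\bar\phi)$. Lemma 3.3 and Jensen's inequality yield

$$\mathbb E\log r\le2\rho(1+\bar\phi)+2\sqrt{\rho(1+\bar\phi)}\le2(\rho+\sqrt\rho)(1+\bar\phi).$$

By (8), this is at most $\gamma g$. ∎

## D Analysis of the Search Tree

**Proof of Theorem 5.1.**

*Success probability.* Fix $q$ and $x\in P$ with $\|q-x\|\le1$. We define a path $v_0,v_1,\dots$ of nodes containing $x$, starting at the root.

Stop at $v_h$ if $x$ is central there or if $h=T$. Otherwise $v_h$ is not a leaf and $\|q-m\|>R$. In that case we *take step $h$*: let $j$ be the index selected in step 3 of Algorithm 3, and record $B_h=b_{x,l,j}$ and $r_h=r_{x,j}$. If $x$ is passed to child $j$, continue from that child. If not, stop.

Let $N\le T$ be the number of steps taken. Algorithm 3 follows this path unless it has already returned a valid answer. If the path stops because $x$ is central, then $\|z-m\|\le R+1$, so $\|q-z\|\le2R+3$ and the query succeeds. Failure therefore requires

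$$N=T\qquad\text{or}\qquad\prod_{h<N}r_h>M. \tag{9}$$

By Proposition 4.1, the normalizing constant for a child's weights is at most 1. The weight of $x$ at $v_h$ is thus at least $n^{-1}B_0\cdots B_{h-1}$. The same proposition shows that this weight times $B_h$ is at most 1, whether or not $x$ is passed on. Hence, for every outcome,

$$\sum_{h<N}\log B_h\le\log n. \tag{10}$$

The draws at $v_0,\dots,v_{h-1}$ determine whether step $h$ is taken. They also determine the set, the weights and the fit at $v_h$. The level and the clocks at $v_h$ are fresh. So Proposition 4.2 applies conditionally on those earlier draws, to the vectors $x-m$ and $q-m$.

Let $g_h$ be the conditional mean of $\log B_h$. Taking expectations in (10) gives $\mathbb E\sum_{h<N}g_h\le\log n$. By Proposition 4.2,

$$\mathbb EN\le3\log n,\qquad\mathbb E\sum_{h<N}\log r_h\le\gamma\log n.$$

Both random variables are nonnegative. By Markov's inequality, each event in (9) has probability at most $1/10$. This proves approximation $2R+3=80k+3$.

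*Space.* Fix $x\in P$. At any node, distinct children have distinct ranks $r_{x,j}$, with ties broken by index. A node of depth $h$ containing $x$ is therefore determined by a sequence of $h$ positive integers with product at most $M$. For $s\ge2$, the number of such sequences is at most

$$\sum_{r_1,\dots,r_h\ge1}\Big(\frac M{r_1\cdots r_h}\Big)^s=M^s\Big(\sum_{r\ge1}r^{-s}\Big)^h\le M^s(1+3\cdot2^{-s})^h.$$

Take $s=\log_2(4+1/\gamma)$, so that $2^{-s}\le\gamma$. Since $h\le T\le32\log n$, the count is at most $n^{10\gamma s+96\gamma}=n^\eta$. Consequently

$$\sum_v|P_v|\le(T+1)\,n^{1+\eta}. \tag{11}$$

Every node is nonempty and stores $O(d)$ numbers. This gives the space bound.

*Time.* For each point at each node, Algorithm 1 calls Lemma 3.2 at most $k(3DL+1)$ times. Medians, ranks and weights cost $\mathrm{poly}(d,\log n)$ per point. Now (11) gives the preprocessing bound. A query visits at most $T+1$ nodes and calls Lemma 3.2 at most once at each.

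*The two special cases.* For $\rho\le1$, we have $\eta=O(\sqrt\rho\log^2(2/\rho))$ and $k=O(\rho^{-1}\log(L/\rho))$. Choosing $\rho=c_0\varepsilon^2/\log^4(2/\varepsilon)$, with a small absolute constant $c_0$, makes $\eta\le\varepsilon$ and proves (i). For $2\le\rho\le L$, we have $\eta=O(\rho)$ and $k=O(\log_\rho L)$, which proves (ii). ∎

## E Computing the Counts

We use the theorem of Yudin and Nemirovski that weak membership suffices for weak optimization [12, Section 4.3]. Let $K\subset\mathbb R^N$ be a convex body that contains a known ball of radius $r_0\le1$ and lies in the concentric ball of radius $r_1\ge1$. Suppose $K$ has a weak membership oracle. Then, for any unit linear objective and any $\theta\in(0,1)$, a deterministic algorithm finds a point within distance $\theta$ of $K$ whose value is within $\theta$ of the minimum over $K$. The number of operations and oracle calls, and the number of bits of precision required of the oracle, are polynomial in $N$ and $\log(r_1/(r_0\theta))$.

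Apply this to $K=\{(w,s):F(w)\le s\le B+2\}$, where $F$ is a continuous convex function on a unit cube or a simplex, with $|F|\le B$ and $B\ge1$. Approximate evaluation of $F$ provides weak membership. In time $\mathrm{poly}(N,\log(2B/\theta))$ we obtain $\min F$ to within $\theta$, together with a point within distance $\theta$ of some $w$ satisfying $F(w)\le\min F+2\theta$.

**Proof of Lemma 3.2.**

*Evaluating $\delta_x(c)$.* The concave objective defining $\delta_x(c)$ vanishes at $u=0$, so a maximizer has $\|x\odot u\|\le R$. By monotonicity, it satisfies

$$u_{(i,\operatorname{sign}x_i)}\le\frac R{|x_i|\,\|\mathbf e_i\|}\qquad\text{whenever }x_i\neq0,$$

where $\mathbf e_i$ is the $i$th basis vector. Intersect $[0,1]^J$ with these constraints. On the resulting box the objective lies in $[-dR,R]$. After rescaling the box to a unit cube, the cited theorem evaluates $\delta_x(c)$ to precision $\theta$ in time $\mathrm{poly}(d,\log(R/\theta))$.

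*An exact penalty.* Let $c^*=c_t(x)$, and define on $\Delta$

$$F(c)=\mathrm{KL}(c\|\pi)+L\,(\delta_x(c)-t)^+.$$

This function takes values in $[0,L(1+R)]$. We claim that $c^*$ minimizes it. Suppose $\delta_x(c)=t+s$ with $s>0$. Take $c^0\in\mathcal C_0(x)$ and put $\alpha=s/(t+s)$, which is at most $s$ because $t\ge1$. Then $(1-\alpha)c+\alpha c^0\in\mathcal C_t(x)$. By convexity,

$$\phi_t(x)\le\mathrm{KL}(c\|\pi)+\alpha L\le F(c).$$

On $\mathcal C_t(x)$ the function $F$ equals $\mathrm{KL}(\cdot\|\pi)$, so the claim follows. Since $\mathrm{KL}(\cdot\|\pi)$ is 1-strongly convex on $\Delta$ for the $\ell_1$ norm,

$$F(c)-F(c^*)\ge\tfrac12\|c-c^*\|_1^2\qquad\text{for all }c\in\Delta.$$

*Rounding.* Apply the cited theorem to $F$, with $\theta$ a sufficiently small polynomial in $\xi/D$, and project the output onto $\Delta$. This gives $c'\in\Delta$ with $\|c'-c^*\|_\infty\le\xi/(2D)$. Return

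$$\hat c=(1-\xi)c'+\xi\mathbf 1/D.$$

Then $\hat c\in\Delta$ and $\hat c\ge(1-\xi)c^*+\xi\mathbf 1/(2D)$, so $\hat c$ is an accurate copy of $c^*$. Both $\log R$ and $\log(1/\xi)$ are $O(\log(2d)+\log(2+1/\rho))$, which gives the stated running time. ∎
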